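\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\pVar}{\widetilde{\mathrm{Var}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{Polynomial-Time List-Decodable Covariance Estimation for All Anti-Concentrated Sub-Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When outliers make up a large share of a data set, recovering the covariance of the inliers calls for anti-concentration: no thin slab should contain too many inliers. Known efficient algorithms require more, namely a sum-of-squares certificate of anti-concentration. Such certificates are available in polynomial time for rotationally invariant distributions, and in quasi-polynomial time for a few other families. We show that for sub-Gaussian inliers this requirement can be dropped. Let $\alpha$ be the fraction of inliers and let $\beta$ bound the probability of a thin slab. For all fixed $\beta<\alpha$, our algorithm runs in polynomial time and returns $O(1/(\alpha-\beta))$ matrices, one of which approximates the covariance within a dimension-free factor in every direction. It returns a single matrix if $\alpha>1/(2-\beta)$. Neither threshold can be improved, even with unlimited computation. The main tool is a polynomial-time additive approximation scheme for projection pursuit on arbitrary sub-Gaussian data, which also certifies anti-concentration. Its analysis rests on a central limit theorem for pseudo-expectations along sub-Gaussian directions.
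\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{ovariance} estimation underlies much of high-dimensional learning, including regression, dimension reduction and clustering. When data come from sources that cannot be vetted, only a fraction $\alpha$ of the points may follow the distribution of interest. For $\alpha$ close to one, efficient robust estimators have been known since \cite{DKK,LRV}. For smaller $\alpha$, the data can contain several equally convincing populations. The goal then becomes \emph{list decoding}: produce a short list of estimates, one of which is accurate \cite{BBV,CSV}.

The statistical side of this problem is well understood. If many inliers lie near a common hyperplane, the adversary can complete them to a second population with a very different covariance. If the inliers are \emph{anti-concentrated}, so that every thin slab contains less than an $\alpha$ fraction of them, then different populations overlap little and a short list exists. This principle was identified for linear regression in \cite{KKK}.

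The computational side is less clear. Efficient algorithms for list-decodable regression \cite{KKK,RY}, exact subspace recovery and covariance estimation \cite{IK} assume that anti-concentration has a low-degree sum-of-squares (SoS) proof. Ivkov and Kothari \cite{IK} point out that this had been verified only for rotationally invariant distributions and their affine images. Bakshi et al.\ \cite{BKRTV} later covered families such as bounded product distributions and $L_p$ balls, in quasi-polynomial time. It has remained open whether anti-concentration itself, together with light tails, suffices for a polynomial-time algorithm.

Two difficulties stand in the way. First, one has to find the most populated thin slab, which is a nonconvex problem over the sphere. The moments of any sub-Gaussian distribution can be certified up to constant factors \cite{DHPT}, but the probability of a slab depends on cancellations between moments, so constant factors are too coarse. Second, the search must be run on corrupted data, which are not sub-Gaussian and need not become so when their low-order moments are controlled.

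\textbf{Our work.}
We answer the question affirmatively for all sub-Gaussian distributions. For the first difficulty, we single out \emph{flat} solutions of the SoS relaxation, under which all bounded quadratic forms are concentrated. A flat solution behaves like a Gaussian vector when tested against any sub-Gaussian distribution (Section \ref{sec:clt}), so it can be rounded by Gaussian sampling. A flat solution can also be found by a search tree of logarithmic depth (Section \ref{sec:alg}). For the second difficulty, we observe that the points on which rounding fails form an explicit set, and that this set is rare under every sub-Gaussian distribution. If it contains many data points, they can be screened out.

The paper makes three contributions.
\begin{enumerate}
\item We approximate $\max_{\|v\|=1}\frac1n\sum_i f_i(v\cdot x_i)$ to any fixed additive error in polynomial time, for bounded Lipschitz $f_i$ and samples from any sub-Gaussian distribution. In particular, anti-concentration can be certified in polynomial time for this whole class (Theorems \ref{th:pursuit} and \ref{th:cert}).
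\item We give a polynomial-time algorithm for list-decodable covariance estimation that assumes only sub-Gaussian tails and anti-concentration (Theorem \ref{th:list}). List-decodable regression and exact subspace recovery follow.
\item We show that the fractions of outliers it tolerates, with a list and with a single output, are the information-theoretic limits (Theorem \ref{th:lower}).
\end{enumerate}

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $u\cdot x=\sum_a u_ax_a$, also for complex vectors. For a random vector $x$, $\|x\|_{\psi_2}$ is the least $K$ such that $\E\exp((u\cdot x)^2/K^2)\le2$ for all unit $u$. Thus $\|x\|_{\psi_2}\le1$ implies $\E xx^\top\preceq I$. As is customary for SoS algorithms, we use real arithmetic, and we regard eigendecompositions and explicit convex programs as exactly solvable in polynomial time.

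\section{Related Work}
\subsection{List-Decodable Estimation}
Certifiable anti-concentration was introduced in \cite{KKK,RY} for regression and applied to subspace recovery in \cite{BK}. The closest result to ours is \cite{IK}. It list-decodes the mean and covariance in time $d^{\mathrm{poly}(1/\alpha)}$, with a list of size $2^{\mathrm{poly}(1/\alpha)}$, assuming SoS certificates of anti-concentration and of hypercontractivity of quadratic polynomials. Its guarantee covers both spectral and relative Frobenius error, whereas we consider spectral error only. The algorithm of \cite{DKLPP} is fully polynomial for Gaussians, but it gives no multiplicative spectral approximation. For the latter task, statistical query lower bounds indicate that the exponent of $d$ must grow with $1/\alpha$ \cite{DKPPS}.

The certificates of \cite{BKRTV} are the most general ones that we know of. They take quasi-polynomial time and rely on structural properties of the distribution. For general sub-Gaussian distributions, \cite{DHPT} yields robust covariance estimation when the fraction of outliers is small in terms of the sub-Gaussian constant. We use the main theorem of \cite{DHPT} as a black box. From \cite{KKK} we take the use of minimum-norm weights to guarantee overlap with the inliers, as well as the pattern of the first example in Theorem \ref{th:lower}.

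\subsection{Random Projections and Rounding}
Sudakov \cite{Sudakov} and Diaconis and Freedman \cite{DF} showed that a random vector with concentrated norm and small covariance looks Gaussian along most Gaussian directions. Theorem \ref{th:clt} allows the direction to have any sub-Gaussian law, and the random vector to be a pseudo-distribution. Its proof combines Lindeberg's telescoping with the information bound on selection bias used by Russo and Zou \cite{RZ}. It is similar in spirit to the Katz--Trevisan bound for locally decodable codes \cite{KT}.

Entropy as a measure of progress is familiar from global correlation rounding \cite{BRS}, quantum de Finetti theorems \cite{BH} and online learning of quantum states \cite{ACHKN}. We branch instead of conditioning, which keeps the degree of the relaxation constant. Lemma \ref{lem:cut} is the truncation argument for the noncommutative Grothendieck inequality \cite{Haagerup,NRV}, and Lemma \ref{lem:poly} follows the usual construction of sandwiching polynomials \cite{DGJSV}.

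\section{Flat Pseudo-Expectations}\label{sec:clt}
A \emph{pseudo-expectation} of degree $2m$ is a linear functional $\pE$ on polynomials of degree at most $2m$ in $v\in\R^d$ such that
\[
\pE1=1,\qquad \pE p^2\ge0,\qquad \pE[(\|v\|^2-1)p]=0
\]
whenever the degrees permit. These functionals form a compact convex set with a semidefinite description of size $d^{O(m)}$. Evaluation at a unit vector is an example. We write
\[
\mu=\pE v,\qquad y=v-\mu,\qquad \rho=\pE yy^\top,\qquad \pVar(p)=\pE(p-\pE p)^2,
\]
so that $\|\mu\|^2+\tr\rho=1$. We call $\pE$ \emph{$\varepsilon$-flat} if $\|\rho\|\le\varepsilon^2$ and there is a matrix $\sigma\succeq0$ with $\tr\sigma\le1$ such that
\begin{equation}\label{eq:flat}
\pVar(y^\top Ay)\le\varepsilon^2\tr(\sigma A^2)\quad\text{for all symmetric }A.
\end{equation}

To measure the departure from Gaussianity, let $\gamma\sim N(0,\rho)$ and define
\begin{equation}\label{eq:W}
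\xi=y+\mathrm{i}\gamma,\qquad \cE=\E_\gamma\pE,\qquad W_k(x)=\cE(\xi\cdot x)^k .
\end{equation}
Each $W_k$ is a real homogeneous polynomial, with $W_0=1$ and $W_1=W_2=0$. The first $k$ pseudo-moments of $v\cdot x$ are those of a Gaussian variable exactly when $W_3(x)=\dots=W_k(x)=0$; see (\ref{eq:expand}). Our main technical result is the following, proved in Appendix \ref{app:clt}.

\begin{theorem}\label{th:clt}
For every $k\ge3$ there is a constant $C_k$ with the following property. If $\pE$ has degree at least $2k$ and is $\varepsilon$-flat, $0<\varepsilon<1$, then every random vector $x$ with $\|x\|_{\psi_2}\le1$ satisfies
\[
\E|W_k(x)|\le C_k\,\varepsilon^{1/(6k)} .
\]
\end{theorem}

The idea is as follows. Apart from small remainders, $W_k(x)$ is a sum of terms $x\cdot R(x)$ with polynomial vector fields $R$. Flatness implies that $R(x)$ can be estimated from very noisy copies of $x$. Such copies carry little information, and a sub-Gaussian vector cannot correlate strongly with anything computed from little information about it. The bound has no dependence on $d$, not even a logarithmic one, and this is what makes our running time polynomial.

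\section{Problem Statement}\label{sec:problem}
\textbf{Basic setting.}
Let $X\in\R^d$ be a random vector with unknown second-moment matrix $\Sigma=\E XX^\top$, which may be singular or badly conditioned. For centered $X$ this is the covariance; an unknown mean is treated in Section \ref{sec:disc}. We make two assumptions, with known parameters $K\ge1$, $r\in(0,1]$ and $\beta\in(0,1)$.

\textit{Assumption 1:} $\|u\cdot X\|_{\psi_2}\le K\sqrt{u^\top\Sigma u}$ for every $u\in\R^d$.

\textit{Assumption 2:} $\Prob\big(|u\cdot X|<r\sqrt{u^\top\Sigma u}\big)\le\beta$ for every $u\in\R^d$.

Both concern only one-dimensional marginals, and both are preserved by linear maps.

\textbf{Contamination.}
First, $\alpha n$ independent copies of $X$ are drawn. An adversary inspects them, adds $(1-\alpha)n$ arbitrary points and chooses the order. The learner receives the resulting points $x_1,\dots,x_n$ and the number $\alpha$.

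\textbf{Learning goal.}
We seek a list of matrices that contains some $Q$ with
\begin{equation}\label{eq:goal}
\Gamma^{-1}\Sigma\preceq Q\preceq\Gamma\,\Sigma .
\end{equation}
The factor $\Gamma$ and the length of the list must not depend on $d$ or $\Sigma$.

\section{Proposed Algorithm}\label{sec:alg}
The inner routine addresses \emph{projection pursuit}. Given points $x_i$, weights $w_i\ge0$ with $\sum_iw_i\le1$, and explicit piecewise linear $L$-Lipschitz functions $f_i:\R\to[0,1]$, it seeks a unit vector that nearly maximizes
\[
F(v)=\sum_{i}w_if_i(v\cdot x_i).
\]
The outer routine uses it to look for thin slabs. There are three components.

\textbf{Flattening.}
We replace $f_i$ by a polynomial majorant $p_i$ and relax $F$ to the concave function
\[
\Phi(\pE)=\sum_iw_i\min\{1,\pE\,p_i(v\cdot x_i)\}.
\]
Put $\bar v=(1,v)/\sqrt2$. The matrix $\Omega(\pE)=\pE(\bar v\bar v^\top)^{\otimes2}$ is positive semidefinite with trace one. Among the solutions with a large value of $\Phi$, we take one that maximizes the entropy $\Ent\Omega=-\tr(\Omega\ln\Omega)$. If it is not flat, some bounded quadratic form has large variance, and we branch on the value of that form.

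\textbf{Rounding and screening.}
A flat solution is rounded by sampling from $N(\mu,\rho)$. A polynomial $q$ flags the points at which the rounding may be inaccurate. These two components make up Algorithm \ref{alg:pursuit}. Its constant $\varepsilon$ depends only on $L$ and $\delta$, and is fixed in (\ref{eq:eps}).

\begin{algorithm}[t]
\caption{Projection Pursuit with Screening}\label{alg:pursuit}
\begin{algorithmic}[1]
\REQUIRE points $x_i$, weights $w_i$, $L$-Lipschitz functions $f_i$, accuracy $\delta$
\ENSURE a unit vector $u$ and a polynomial $q$
\STATE set $\kappa=\delta/7$ and $\omega=\varepsilon/8$; take $m$, $\zeta$ and the majorants $p_i$ from Lemma \ref{lem:poly}
\FOR{$\tau\in\kappa\mathbb{Z}\cap[0,1]$ in decreasing order}
\STATE start a queue with the set of degree-$2m$ pseudo-expectations satisfying $\Phi\ge\tau$
\WHILE{the queue contains a nonempty set $\mathcal C$}
\STATE remove $\mathcal C$ and find $\pE\in\mathcal C$ maximizing $\Ent\Omega(\pE)$
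\STATE if $\pE$ is $\varepsilon$-flat, leave both loops; otherwise obtain $\psi$ from Lemma \ref{lem:cut}
\STATE for each $t\in\omega\mathbb{Z}\cap[-2,2]$, add $\{\pE'\in\mathcal C:\pE'(\psi-t)^2\le\omega^2/4\}$ to the queue
\ENDWHILE
\ENDFOR
\STATE set $q(x)=\frac{\kappa}{4}\pE(v\cdot x)^2+\zeta^{-2}\sum_{k=3}^mW_k(x)^2$
\STATE draw $g\sim N(\mu,\rho)$ and set $u=g/\|g\|$; repeat until $F(u)\ge\tau-6\kappa-\sum_{i:q(x_i)>1}w_i$
\end{algorithmic}
\end{algorithm}

\textbf{Locating the inliers.}
For $h,h'\in\R^n$ and $\mathcal S\subseteq\R^d$, write
\[
\langle h,h'\rangle=\frac1n\sum_ih_ih_i',\qquad h(\mathcal S)=\frac1n\sum_{i:x_i\in\mathcal S}h_i,\qquad Q_h=\frac1n\sum_{i:h_i\ge\delta}x_ix_i^\top .
\]
Given a slack parameter $\beta'\in(\beta,\alpha)$, we set
\begin{equation}\label{eq:par}
\delta=\frac{\alpha(\beta'-\beta)}{9},\qquad B=\frac1{\delta r^2},\qquad \theta=\frac{r\sqrt\delta}{4}.
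\end{equation}
Let $b_\theta$ equal $1$ on $[-\theta,\theta]$, vanish outside $(-2\theta,2\theta)$, and be linear in between. Algorithm \ref{alg:list} maintains polytopes $\mathcal H$, one of which contains the indicator vector of the inliers. When it finds a heavily weighted thin slab, it explores two explanations: either the slab contains few inliers, or the inliers have a small second moment across it.

\begin{algorithm}[t]
\caption{List-Decodable Covariance Estimation}\label{alg:list}
\begin{algorithmic}[1]
\REQUIRE points $x_1,\dots,x_n$ and parameters $K,r,\alpha,\beta,\beta'$
\ENSURE a list of matrices
\STATE start a queue with $\{h\in[0,1]^n:\langle h,\mathbf 1\rangle=\alpha\}$
\WHILE{the queue contains a nonempty polytope $\mathcal H$}
\STATE remove $\mathcal H$ and find $h\in\mathcal H$ minimizing $\langle h,h\rangle$; if $Q_h=0$, record $h$ and go to the next polytope
\STATE run Algorithm \ref{alg:pursuit} in the range of $Q_h$ on the points $Q_h^{\dagger/2}x_i/(K\sqrt B)$ with $h_i\ge\delta$, using weights $h_i/n$, functions $f_i(z)=b_\theta(K\sqrt B\,z)$ and accuracy $\delta$; call the output $(u_0,q)$
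\STATE set $u=Q_h^{\dagger/2}u_0$, $\mathcal S=\{x:|u\cdot x|<2\theta\}$ and $\mathcal T=\{x:q(Q_h^{\dagger/2}x/(K\sqrt B))>1\}$
\IF{$h(\mathcal T)>3\delta$}
\STATE add $\{h'\in\mathcal H:h'(\mathcal T)\le2\delta\}$ to the queue \hfill (screening cut)
\ELSIF{$h(\mathcal S)>\alpha\beta+2\delta$}
\STATE add $\{h'\in\mathcal H:h'(\mathcal S)\le\alpha\beta+\delta\}$ to the queue \hfill (slab cut)
\STATE add $\{h'\in\mathcal H:\frac1n\sum_{i:h_i\ge\delta}h_i'(u\cdot x_i)^2\le\delta/2\}$ to the queue \hfill (moment cut)
\ELSE
\STATE record $h$
\ENDIF
\ENDWHILE
\STATE choose a maximal family of recorded vectors with pairwise $\langle h,h'\rangle\le\alpha\beta'$ and return their matrices $Q_h$
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}

\subsection{Preliminaries}
Algorithm \ref{alg:pursuit} relies on two lemmas, proved in Appendices \ref{app:cut} and \ref{app:poly}. The first supplies the quadratic form on which to branch.

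\begin{lemma}\label{lem:cut}
Given $\pE$ of degree at least $4$, one can decide in polynomial time whether it is $\varepsilon$-flat. If it is not, one can find $\psi(v)=\bar v^\top A\bar v$, with $A$ symmetric and $\|A\|\le1$, such that $\pVar(\psi)\ge(\varepsilon/8)^2$.
\end{lemma}

The second supplies majorants that are nearly tight under every Gaussian law of bounded size.

\begin{lemma}\label{lem:poly}
Let $L\ge1$, $\kappa\in(0,1)$, and let $m$ be the least even integer with $m\ge2304L^2/\kappa^3$. There is $\zeta=\zeta(L,\kappa)>0$ such that every $L$-Lipschitz $f:\R\to[0,1]$ has a polynomial majorant $p$ of degree at most $m$ with
\[
\E p(Z)\le\E f(Z)+3\kappa,\qquad |\E p^{(k)}(Z)|\le\kappa/\zeta\quad(k\ge0)
\]
for every Gaussian variable $Z$, possibly constant, satisfying $\E Z^2\le4/\kappa$.
\end{lemma}

\subsection{Main Theorems}

\subsubsection{Arbitrary Data}
The guarantee of Algorithm \ref{alg:pursuit} makes no assumption on its input points. It is proved in Appendix \ref{app:pursuit}.

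\begin{theorem}\label{th:pursuit}
Fix $L\ge1$ and $\delta\in(0,1)$. Algorithm \ref{alg:pursuit} runs in expected polynomial time. It always returns a unit vector $u$ and a polynomial $q$ of degree at most $2m=O(L^2/\delta^3)$ such that
\begin{align}
&\Prob(q(x)>1)\le\delta\quad\text{for every random vector $x$ with }\|x\|_{\psi_2}\le1,\label{eq:rare}\\
&\max_{\|v\|=1}F(v)\le F(u)+\sum_{i:q(x_i)>1}w_i+\delta .\label{eq:opt}
\end{align}
\end{theorem}

\subsubsection{Clean Data}
On a large enough sub-Gaussian sample, (\ref{eq:rare}) makes the sum in (\ref{eq:opt}) at most $2\delta$, so Algorithm \ref{alg:pursuit} is an additive approximation scheme. Applied to slabs, it certifies anti-concentration; see Appendix \ref{app:cert}.

\begin{theorem}\label{th:cert}
Fix $K\ge1$ and $\theta,\delta\in(0,1)$. From any points $x_1,\dots,x_n$ one can compute, in expected polynomial time, a number $U$ that always satisfies
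\[
\max_{\|v\|=1}\tfrac1n\big|\{i:|v\cdot x_i|\le\theta\}\big|\le U .
\]
If the points are independent copies of any $X$ with $\|X\|_{\psi_2}\le K$, and $n\ge(2d)^{\mathrm{poly}(K/(\theta\delta))}$, then with probability at least $0.99$,
\[
U\le\sup_{\|v\|=1}\Prob(|v\cdot X|<2\theta)+4\delta .
\]
\end{theorem}

\subsubsection{Corrupted Data}
We now state the main result, which is proved in Appendix \ref{app:list}.

\begin{theorem}\label{th:list}
Fix $K$, $r$ and $\beta<\beta'<\alpha$, and let $\delta$ be as in (\ref{eq:par}). Algorithm \ref{alg:list} runs in expected time polynomial in $n$ and $d$. It returns at most $(1-\beta')/(\alpha-\beta')$ matrices, and at most one if $\alpha>1/(2-\beta')$. If Assumptions 1 and 2 hold and $n\ge(2d)^{\mathrm{poly}(K/(r\delta))}$, then with probability at least $0.99$ one of the returned matrices satisfies (\ref{eq:goal}) with
\[
\Gamma=\frac{512}{(r\delta)^4}.
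\]
\end{theorem}

\noindent\textbf{Observations.}
If the standardized marginals of $X$ have bounded densities, Assumption 2 holds for every $r$ with $\beta=O(r)$. This is the case, for example, when $X$ is an arbitrary sub-Gaussian vector plus independent Gaussian noise of constant variance. Taking $\beta=\alpha/4$ and $\beta'=\alpha/2$ then gives at most $2/\alpha$ matrices and $\Gamma=\mathrm{poly}(1/\alpha)$. Taking $\beta'$ small gives a single estimate for every $\alpha>\frac12$. The theorem also covers discrete and multimodal distributions, since it requires no symmetry, independence or concentration of nonlinear functions.

\subsection{The Breakdown Point}
Since $\beta'$ can be arbitrarily close to $\beta$, Theorem \ref{th:list} gives a bounded list whenever $\alpha>\beta$ and a single estimate whenever $\alpha>1/(2-\beta)$. The next result, proved in Appendix \ref{app:lower}, shows that both thresholds are optimal. Running time plays no role in it.

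\begin{theorem}\label{th:lower}
In each case below there are $K$ and $r$, depending only on $\alpha$ and $\beta$, such that the conclusion holds for every finite $\Gamma$ and all sufficiently large $n$. Consider any estimator that achieves (\ref{eq:goal}) with probability at least $\frac23$ for all $X$ satisfying Assumptions 1 and 2.
\begin{enumerate}
\item If $\alpha<\beta$, its list must sometimes contain at least $d/2$ matrices.
\item If $\alpha<1/(2-\beta)$, its list must sometimes contain at least two matrices, even for $d=1$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}\label{sec:disc}
\textbf{Means, regression and subspaces.}
Suppose that $(1,X)$ satisfies the assumptions and that $Q$ approximates its second-moment matrix as in (\ref{eq:goal}). Let $\hat\Sigma$ be the Schur complement of the corner entry $Q_{00}$, and let $\hat\mu$ be the rest of the first column divided by $Q_{00}$. Schur complements are monotone, so $\hat\Sigma$ is within a factor $\Gamma$ of $\mathrm{Cov}(X)$. Moreover, for all $u$,
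\[
(u\cdot(\hat\mu-\E X))^2\le\E(u\cdot(X-\hat\mu))^2\le\Gamma u^\top\hat\Sigma u\le\Gamma^2u^\top\mathrm{Cov}(X)u .
\]
Likewise, if a labeled pair $(X,Y)$ satisfies the assumptions, the least-squares predictor computed from $Q$ has risk at most $\Gamma^2$ times that of the best linear predictor. Noiseless regression is therefore solved exactly, under assumptions on $X$ alone. Finally, (\ref{eq:goal}) forces $Q$ and $\Sigma$ to have the same range, which is exact subspace recovery.

\textbf{A stronger adversary.}
In \cite{IK}, the adversary may choose which $\alpha n$ of $n$ clean points to keep. Appendix \ref{app:list} uses the model only through (\ref{eq:good}), which then holds without the factor $\alpha$. Hence Theorem \ref{th:list} remains valid in that model with $\beta$ replaced by $\beta/\alpha$.

\textbf{Proper agnostic learning.}
The functions $f_i$ may depend on labels $Y_i\in\{\pm1\}$. Suppose that $\Sigma=I$ and take $f_i(z)=\min\{1,\max\{0,Y_iz/r\}\}$, which lies between the indicators of $Y_iz\ge r$ and $Y_iz>0$. The argument of Appendix \ref{app:cert}, with uniform convergence for halfspaces, then gives in polynomial time a homogeneous halfspace whose error exceeds the best by at most $\beta+O(\delta)$. For Gaussian marginals, proper agnostic learning is due to \cite{DKKTZ}.

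\textbf{Limitations.}
The exponent in the running time depends on the fixed parameters and is very large. The certificate of Theorem \ref{th:cert} is a polynomial-size tree of convex programs; we do not claim that a single SoS proof of constant degree exists. Also, Theorem \ref{th:clt} fails for sub-exponential directions. Let $v=ee^\top$ with $e$ uniform on the sphere of $\R^p$, and let $x=gg^\top-I$ with $g\sim N(0,I_p)$. By concentration on the sphere and Lemma \ref{lem:cut}, the law of $v$ is $O(p^{-1/2})$-flat. Yet for typical $g$, the variable $v\cdot x=(e\cdot g)^2-1$ is close to a centered chi-square.

\section{Conclusion}
We have shown that anti-concentration of sub-Gaussian data can always be certified and exploited in polynomial time. As a result, covariance estimation over this class tolerates the same fraction of outliers in polynomial time as it does with unlimited computation, with or without a list. It remains open whether this holds for sub-exponential distributions, and whether the exponent of the running time can be made polynomial in $1/\alpha$.

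\appendices

\section{Proof of Theorem \ref{th:clt}}\label{app:clt}
Throughout, $C$ denotes constants that depend only on $k$. We replace $\sigma$ by $\sigma+\rho+I/d$. Then (\ref{eq:flat}) still holds, $\sigma\succ0$, $\rho\preceq\sigma$ and $\tr\sigma\le3$. We work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$.

\textbf{Step 1: basic estimates.}
The functional $\cE$ is nonnegative on $|\phi|^2$ for every complex polynomial $\phi(v,\gamma)$ of degree at most $k$. It therefore obeys the Cauchy--Schwarz inequality on such polynomials. The identity
\[
4-\|y\|^2=\|v+\mu\|^2+2(1-\|\mu\|^2)+2(1-\|v\|^2)
\]
shows that every orthogonal projection $P$ and every sum of squares $s$ of degree at most $2k-2$ satisfy
\begin{equation}\label{eq:ball}
\pE[\|Py\|^2s]\le4\,\pE s .
\end{equation}
Writing $\|\xi\|^2=\|y\|^2+\|\gamma\|^2$, we conclude that $\cE\|\xi\|^{2l}\le C$ for $l\le k$.

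Let $\phi$ be a product of at most $k-1$ factors $\xi\cdot z$ with real vectors $z$. The vector $\cE[\xi\phi]$ and the symmetric matrix $H=\cE[\xi\xi^\top\phi]$ are real, by the symmetry $\gamma\mapsto-\gamma$. We claim that
\begin{align}
\|P\,\cE[\xi\phi]\|^2&\le2\|P\sigma P\|\;\cE|\phi|^2,\label{eq:vec}\\
\sum_{a,b}\frac{H_{ab}^2}{\sigma_a+\sigma_b}&\le4\varepsilon^2\,\cE|\phi|^2 .\label{eq:mat}
\end{align}
The first bound follows from Cauchy--Schwarz and $\cE|u\cdot\xi|^2=2u^\top\rho u$. For the second, note that for real symmetric $A$,
\[
\xi^\top A\xi=(y^\top Ay-\gamma^\top A\gamma)+2\mathrm{i}\,y^\top A\gamma ,
\]
and the real part has mean zero. By flatness and $\tr(\rho A\rho A)\le\|\rho\|\tr(\rho A^2)$,
\[
\cE|\xi^\top A\xi|^2=\pVar(y^\top Ay)+6\tr(\rho A\rho A)\le7\varepsilon^2\tr(\sigma A^2).
\]
Let $J$ be the left side of (\ref{eq:mat}) and take $A_{ab}=H_{ab}/(\sigma_a+\sigma_b)$. Then $J=\cE[(\xi^\top A\xi)\phi]$ and $\tr(\sigma A^2)=J/2$. Hence $J^2\le\frac72\varepsilon^2J\,\cE|\phi|^2$, which proves (\ref{eq:mat}).

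Next we use the main theorem of \cite{DHPT}: there is a universal $c$ such that, for every centered random vector $z$ and every $l\ge1$, the polynomial
\[
(c\,l\,\|z\|_{\psi_2}^2)^l\,\|t\|^{2l}-\E(t\cdot z)^{2l}
\]
in the vector $t$ is a sum of squares. It implies that arbitrarily dependent random vectors $z_1,\dots,z_l$, with $l\le k$, satisfy
\begin{equation}\label{eq:mom}
\E\,\cE\prod_{s=1}^l|\xi\cdot Pz_s|^2\le C\;\cE\|P\xi\|^{2l}\prod_{s=1}^l\|z_s\|_{\psi_2}^2 .
\end{equation}
To see this, scale so that $\|z_s\|_{\psi_2}\le1$ and put $t=(Py,P\gamma)\in\R^{2d}$. The product is a sum of $2^l$ terms $\prod_s(t\cdot z_s')^2$, where $z_s'$ is $(z_s,0)$ or $(0,z_s)$. With independent uniform signs $e_s$, the average $\E_e(t\cdot\sum_se_sz_s')^{2l}$ is a sum of squared monomials in the $t\cdot z_s'$, and $\prod_s(t\cdot z_s')^2$ is one of them. The vector $\sum_se_sz_s'$ is centered with $\psi_2$-norm at most $l$. Applying the cited theorem to it, and then applying $\cE$, gives (\ref{eq:mom}).

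\textbf{Step 2: grouping the coordinates.}
Set
\[
\eta=\varepsilon^{1/(3k)},\qquad M=\eta^{-3/2},\qquad\text{so that}\qquad M^{2k}\varepsilon=1 .
\]
Let $\Pi_0$ project onto the coordinates with $\sigma_a>M^{-2}$. There are at most $3M^2$ of them, so $\E\,\cE|\xi\cdot\Pi_0x|^2\le6\varepsilon^2M^2$. By Cauchy--Schwarz and (\ref{eq:mom}),
\begin{equation}\label{eq:first}
\E|W_k(\Pi_0x)|\le C\varepsilon M\le C\sqrt\eta .
\end{equation}
The remaining coordinates have $\sigma_a\le\eta$. We cut them into at most $4/\eta$ consecutive groups, each with $\sum_a\sigma_a\le2\eta$.

Fix a group. Let $P$ project onto it, and let $\Pi$ project onto all earlier coordinates, including those of $\Pi_0$. We will show that
\begin{equation}\label{eq:incr}
\E|W_k(\Pi x+Px)-W_k(\Pi x)|\le C\eta^{3/2}.
\end{equation}
Summing over the groups and adding (\ref{eq:first}) then gives $\E|W_k(x)|\le C\sqrt\eta$, which is the theorem. The difference in (\ref{eq:incr}) equals
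\begin{equation}\label{eq:binom}
\sum_{l=1}^k\binom kl\,\cE\big[(\xi\cdot Px)^l(\xi\cdot\Pi x)^{k-l}\big].
\end{equation}

\textbf{Step 3: the terms with $l\ge3$.}
Let $N=\|Py\|^2$ and $\bar N=\pE N\le2\eta$. Flatness gives $\pE(N-\bar N)^2\le2\varepsilon^2\eta\le2\eta^3$, so $\pE N^2\le6\eta^2$. The polynomial
\[
2\bar N^2N+2N(N-\bar N)^2-N^3=N(N-2\bar N)^2
\]
is a sum of squares, so (\ref{eq:ball}) gives $\pE N^3\le32\eta^3$. Also $\E\|P\gamma\|^{2j}\le C\eta^j$ for $j\le3$. Hence $\cE\|P\xi\|^6\le C\eta^3$.

In a term of (\ref{eq:binom}) with $l\ge3$, we split off $(\xi\cdot Px)^3$ by Cauchy--Schwarz and apply (\ref{eq:mom}) to both parts. The expected absolute value of the term is at most $C\eta^{3/2}$.

\textbf{Step 4: the terms with $l=1,2$.}
Let $\Delta$ be their sum. Let $\lambda$ be the largest $\sigma_a$ in the group. Then $\lambda\le M^{-2}$, and $\sigma_b\ge\lambda$ for every coordinate $b$ of $\Pi$. Write $P=\sum_{j\ge0}P_j$, where $P_j$ keeps the coordinates of the group with $2^{-j-1}\lambda<\sigma_a\le2^{-j}\lambda$. Define the diagonal matrices
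\[
D_j=k\Pi+\binom k2\Big(P_j+2\sum_{i<j}P_i\Big),\qquad \|D_j\|\le k^2,
\]
and the multilinear map
\[
R(z_2,\dots,z_k)=\sum_jP_j\,\cE\Big[\xi\,(\xi\cdot D_jz_2)\prod_{s=3}^k(\xi\cdot\Pi z_s)\Big].
\]
Since $\sum_j(\xi\cdot P_jx)(\xi\cdot D_jx)=k(\xi\cdot Px)(\xi\cdot\Pi x)+\binom k2(\xi\cdot Px)^2$, we have $\Delta=x\cdot R(x,\dots,x)$.

Let $g_2,\dots,g_k\sim N(0,M^2\lambda\sigma^{-1})$ be independent of each other and of $x$. Put $z_s=x+g_s$ and $\hat R=R(z_2,\dots,z_k)$. By multilinearity,
\begin{equation}\label{eq:unbiased}
\Delta=\E[x\cdot\hat R\mid x].
\end{equation}
Note that $\Pi g_s$ and $\Pi z_s$ have $\psi_2$-norm at most $3M$.

We first show that
\begin{equation}\label{eq:Rnorm}
\E\|\hat R\|^2\le C\lambda .
\end{equation}
Write $\hat R=R(x,\dots,x)+\sum_{s=2}^kR_s$, where $R_s=R(x,\dots,x,g_s,z_{s+1},\dots,z_k)$. There are three kinds of term.

\emph{The noiseless term.} The $P_j$ have orthogonal ranges, so (\ref{eq:vec}) and (\ref{eq:mom}) give
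\[
\E\|R(x,\dots,x)\|^2\le C\sum_j2^{-j}\lambda\le C\lambda .
\]

\emph{The term $s=2$.} Here $R_2=\sum_jP_jHD_jg_2$, where $H=\cE[\xi\xi^\top\phi]$ and $\phi=\prod_{s\ge3}(\xi\cdot\Pi z_s)$. This matrix depends on neither $j$ nor $g_2$. If $a$ is a coordinate of $P_j$ and $(D_j)_{bb}\ne0$, then $\sigma_b\ge\sigma_a/2$, so $1/\sigma_b\le3/(\sigma_a+\sigma_b)$. Averaging over $g_2$ and then using (\ref{eq:mat}) and (\ref{eq:mom}),
\[
\E\|R_2\|^2\le3k^4M^2\lambda\;\E\sum_{a,b}\frac{H_{ab}^2}{\sigma_a+\sigma_b}\le CM^{2k}\varepsilon^2\lambda\le C\lambda .
\]

\emph{The terms $s\ge3$.} Here $P_jR_s=P_jH_j\Pi g_s$, where $H_j=\cE[\xi\xi^\top\phi_j]$ and $\phi_j$ is the product of the other $k-2$ factors. The matrix $H_j$ is independent of $g_s$. For each single $j$, the preceding computation gives $\E\|P_jR_s\|^2\le CM^{2k}\varepsilon^2\lambda$. On the other hand, all $k-1$ vectors in this term have $\psi_2$-norm at most $CM$, so (\ref{eq:vec}) and (\ref{eq:mom}) give $\E\|P_jR_s\|^2\le CM^{2k}2^{-j}\lambda$. Taking the geometric mean of the two bounds,
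\[
\E\|R_s\|^2\le CM^{2k}\varepsilon\lambda\sum_j2^{-j/2}\le C\lambda .
\]
This proves (\ref{eq:Rnorm}).

Finally, we bound the correlation of $x$ with the direction of $\hat R$. The Kullback--Leibler divergence of the law of $(x,z_2,\dots,z_k)$ from that of $(x,g_2,\dots,g_k)$ equals
\[
\frac{(k-1)\,\E x^\top\sigma x}{2M^2\lambda}\le\frac{3k}{2M^2\lambda}.
\]
Let $e(\cdot)=R(\cdot)/\|R(\cdot)\|$, with $e=0$ where $R=0$. Since $x$ is independent of the $g_s$, we have $\E\exp((x\cdot e(g_2,\dots,g_k))^2)\le2$. The Donsker--Varadhan inequality $\E_\nu\varphi\le\mathrm{KL}(\nu\|\nu_0)+\ln\E_{\nu_0}\exp\varphi$ and $M^2\lambda\le1$ therefore give
\[
\E(x\cdot e(z_2,\dots,z_k))^2\le\frac{3k}{2M^2\lambda}+\ln2\le\frac{C}{M^2\lambda}.
\]
Together with (\ref{eq:unbiased}), (\ref{eq:Rnorm}) and Cauchy--Schwarz, this yields
\[
\E|\Delta|\le\E|x\cdot\hat R|\le C/M=C\eta^{3/2}.
\]
Hence (\ref{eq:incr}) holds. \hfill$\square$

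\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}
If $\|\rho\|>\varepsilon^2$, let $u$ be a top unit eigenvector of $\rho$ and take $\psi=u\cdot v$. Its matrix is $\left(\begin{smallmatrix}0&u^\top\\u&0\end{smallmatrix}\right)$, which has norm one.

Otherwise, consider the positive semidefinite quadratic form $V(A)=\pVar(y^\top Ay)$ on symmetric matrices. By semidefinite duality,
\[
s:=\min\{\tr\sigma:\sigma\succeq0,\ V(A)\le\tr(\sigma A^2)\ \forall A\}
=\max\Big\{\sum_iV(A_i):\sum_iA_i^2\preceq I\Big\}.
\]
Both programs are strictly feasible, and at most $d^2$ symmetric matrices $A_i$ are needed. The functional $\pE$ is $\varepsilon$-flat exactly when $s\le\varepsilon^2$.

Suppose that $s>\varepsilon^2$, and take optimal $\sigma$ and $A_i$. Let $G=\sum_ie_iA_i$, where the signs $e_i$ are $4$-wise independent and come from a sample space of polynomial size. Then $\E V(G)=s$ and
\[
\E G^4=\Big(\sum_iA_i^2\Big)^2+\sum_{i\ne j}A_iA_j^2A_i+\sum_{i\ne j}A_iA_jA_iA_j\preceq3I .
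\]
Here the first two terms are at most $I$, and the third is at most the second because $(A_iA_j-A_jA_i)(A_iA_j-A_jA_i)^\top\succeq0$.

Let $G'$ be $G$ with its eigenvalues clipped to $[-1,1]$. Since $(|t|-1)_+\le t^2/4$,
\[
\E V(G-G')\le\tfrac1{16}\tr(\sigma\,\E G^4)\le\tfrac3{16}s .
\]
The triangle inequality gives $\E V(G')\ge(1-\sqrt3/4)^2s\ge s/4$. By enumeration we find $G'$ with $V(G')\ge\varepsilon^2/4$. As $y=\sqrt2\,[-\mu\ \ I]\,\bar v$ and this matrix has norm at most $2$, the form $\psi=y^\top G'y/4$ has the required properties. \hfill$\square$

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}
We use two classical facts \cite{Rivlin}. An $L$-Lipschitz function on $[-T,T]$ is within $6LT/m$ of an explicit polynomial of degree at most $m$ (Jackson's theorem). A polynomial of degree at most $m$ that is bounded by $1$ on $[-T,T]$ is bounded by $(2|z|/T)^m$ outside it.

Let $T=\kappa m/(6L)$, and let $\hat p$ be within $\kappa$ of $f$ on $[-T,T]$. Then $|\hat p(z)|\le2(2z/T)^m$ for $|z|>T$. Define $p(z)=\hat p(z)+\kappa+3(2z/T)^m$. Checking $|z|\le T$ and $|z|>T$ separately, we get
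\[
f(z)\le p(z)\le f(z)+2\kappa+5(2z/T)^m\qquad(z\in\R).
\]
A Gaussian variable satisfies $\E Z^m\le(m\,\E Z^2)^{m/2}$. Therefore
\[
\E(2Z/T)^m\le\Big(\frac{576L^2}{\kappa^3m}\Big)^{m/2}\le2^{-m}\le\frac\kappa5 ,
\]
which proves the first claim. Since $|\hat p|\le2$ on $[-T,T]$, the coefficients of $p$ are bounded in terms of $L$ and $\kappa$. So are the first $m$ moments of $Z$. The second claim follows for a suitable $\zeta$. \hfill$\square$

\section{Proof of Theorem \ref{th:pursuit}}\label{app:pursuit}
Choose $\varepsilon>0$ so small that
\begin{equation}\label{eq:eps}
\frac{\sqrt{2m}}{\zeta}\sum_{k=3}^mC_k\varepsilon^{1/(6k)}\le\frac\kappa2,\qquad 4\varepsilon+2L\sqrt{\varepsilon/\kappa}\le\kappa .
\end{equation}

\textbf{The search is short.}
Let $\pE$ be chosen for a set $\mathcal C$, and let $\pE'$ be chosen for the child of $\mathcal C$ with index $t$. Write $\Omega$ and $\Omega'$ for their matrices. We have $\pE(\psi-t)^2\ge\omega^2$ and $\pE'(\psi-t)^2\le\omega^2/4$. Also
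\[
\pE(\psi-t)^2=\tr\big((A-tI)^{\otimes2}\,\Omega\big),\qquad\|A-tI\|\le3,
\]
and likewise for $\pE'$. Hence $\|\Omega-\Omega'\|_1\ge\omega^2/12$.

The midpoint of $\pE$ and $\pE'$ belongs to $\mathcal C$. The quantum Pinsker inequality states that relative entropy is at least half the squared trace-norm distance. Applying it to $\Omega$ and to $\Omega'$, each relative to their midpoint, gives
\[
\Ent\Omega\ge\Ent\frac{\Omega+\Omega'}2\ge\frac{\Ent\Omega+\Ent\Omega'}2+\frac18\|\Omega-\Omega'\|_1^2 .
\]
So the entropy drops by at least $\omega^4/576$ from parent to child. It always lies in $[0,2\ln(d+1)]$. The search tree thus has depth $O(\omega^{-4}\ln(d+1))$ and branching $O(1/\omega)$, and its size is polynomial in $d$.

\textbf{The search succeeds.}
Let $v^*$ maximize $F$, and suppose that $\tau\le F(v^*)$. Since $p_i\ge f_i$, evaluation at $v^*$ belongs to the root. Whenever it belongs to a set that is split, it belongs to the child whose index $t$ is nearest to $\psi(v^*)\in[-1,1]$. This path is finite, so it ends at a flat pseudo-expectation. The loops are therefore left with an $\varepsilon$-flat $\pE$ and
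\begin{equation}\label{eq:level}
\Phi(\pE)\ge\tau\ge F(v^*)-\kappa .
\end{equation}

\textbf{The screened set is rare.}
If $q(x)>1$, then either $\pE(v\cdot x)^2>2/\kappa$ or $|W_k(x)|>\zeta/\sqrt{2m}$ for some $k$. When $\|x\|_{\psi_2}\le1$, we have $\E\,\pE(v\cdot x)^2\le1$. Markov's inequality, Theorem \ref{th:clt} and (\ref{eq:eps}) give $\Prob(q(x)>1)\le\kappa$, which implies (\ref{eq:rare}).

\textbf{Rounding.}
Fix $i$ with $q(x_i)\le1$, and let $Z=g\cdot x_i$ with $g\sim N(\mu,\rho)$ independent of $\gamma$. Then $\E Z^2=\pE(v\cdot x_i)^2\le4/\kappa$ and $|W_k(x_i)|\le\zeta$ for $3\le k\le m$. We have $g+\xi=v+(g-\mu+\mathrm{i}\gamma)$. The complex variable $(g-\mu+\mathrm{i}\gamma)\cdot x_i$ is rotationally symmetric, so all its positive integer powers have mean zero. Taylor's formula gives
\begin{equation}\label{eq:expand}
\pE\,p_i(v\cdot x_i)=\E\,\cE\,p_i(Z+\xi\cdot x_i)=\E p_i(Z)+\sum_{k=3}^m\frac{W_k(x_i)}{k!}\,\E p_i^{(k)}(Z).
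\end{equation}
By Lemma \ref{lem:poly}, this is at most $\E f_i(Z)+4\kappa$.

Next, $\|g\|^2$ has mean $1$ and variance $2\tr\rho^2+4\mu^\top\rho\mu\le4\varepsilon^2$. With probability at least $1-4\varepsilon$ we thus have $|\|g\|^2-1|\le\sqrt\varepsilon\le\frac12$, and then $|1/\|g\|-1|\le\sqrt\varepsilon$. For $u=g/\|g\|$, it follows from (\ref{eq:eps}) that
\[
\E|f_i(u\cdot x_i)-f_i(Z)|\le4\varepsilon+L\sqrt\varepsilon\,\E|Z|\le\kappa .
\]
An index with $q(x_i)>1$ contributes at most $w_i$ to $\Phi$. Summing over $i$,
\[
\E F(u)\ge\tau-5\kappa-\sum_{i:q(x_i)>1}w_i .
\]
Since $0\le F\le1$, each draw is accepted with probability at least $\kappa$. The acceptance rule, (\ref{eq:level}) and $7\kappa=\delta$ give (\ref{eq:opt}). \hfill$\square$

\section{Proof of Theorem \ref{th:cert}}\label{app:cert}
Run Algorithm \ref{alg:pursuit} on the points $x_i/K$ with $w_i=1/n$ and $f_i(z)=b_\theta(Kz)$. Let $U$ be the right side of (\ref{eq:opt}). The first claim is immediate.

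The sets $\{p>1\}$, with $p$ a polynomial of degree at most $2m$, form a class of VC dimension at most $(d+1)^{2m}$ that includes all open slabs. By the VC theorem \cite{Vershynin}, with $O((d+1)^{2m}/\delta^2)$ samples the empirical frequencies of all these sets are within $\delta$ of their probabilities, except with probability $0.005$. On this event, $F(u)\le\Prob(|u\cdot X|<2\theta)+\delta$, and the sum in (\ref{eq:opt}) is at most $2\delta$ by (\ref{eq:rare}). \hfill$\square$

\section{Proof of Theorem \ref{th:list}}\label{app:list}
By (\ref{eq:par}), $\alpha\beta+9\delta=\alpha\beta'<\alpha^2$. All calls to Algorithm \ref{alg:pursuit} have the same $L=K\sqrt B/\theta$, and hence the same $m=\mathrm{poly}(K/(r\delta))$. Write $|h|^2=\langle h,h\rangle$. If $h$ minimizes $|h|$ over $\mathcal H$, then every $h'\in\mathcal H$ satisfies
\begin{equation}\label{eq:minnorm}
\langle h,h'\rangle\ge|h|^2\ge\alpha^2,\qquad |h'|^2\ge|h|^2+|h'-h|^2 .
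\end{equation}

\textbf{Running time.}
Let $h$ and $h'$ be the minimizers at a node and at one of its children. After a screening cut or a slab cut, the weight of some set falls by at least $\delta$, so $|h'-h|\ge\delta$. For a moment cut, the numbers $(u\cdot x_i)^2/n$ with $h_i\ge\delta$ sum to $u^\top Q_hu=1$. The corresponding weighted average of $h$ is at least $\delta$, while that of $h'$ is at most $\delta/2$. Some coordinate thus changes by at least $\delta/2$, so $|h'-h|^2\ge\delta^2/(4n)$.

As $|h|^2\le1$, (\ref{eq:minnorm}) shows that a path of nonempty polytopes has at most $4n/\delta^2$ edges, of which at most $1/\delta^2$ are slab cuts. A node is determined by its depth and by the positions of the slab cuts on its path. The tree therefore has $(n/\delta)^{O(1/\delta^2)}$ nodes.

\textbf{List size.}
Suppose that the final family consists of $h^1,\dots,h^\ell$. Then
\[
\ell^2\alpha^2\le\Big|\sum_jh^j\Big|^2\le\ell\alpha+\ell(\ell-1)\alpha\beta',
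\]
which gives $\ell\le(1-\beta')/(\alpha-\beta')$. Also, $\langle\mathbf 1-h,\mathbf 1-h'\rangle\ge0$ implies $\langle h,h'\rangle\ge2\alpha-1$ for any two members. If $\alpha>1/(2-\beta')$, this exceeds $\alpha\beta'$, so $\ell\le1$.

\textbf{Overlap implies comparability.}
Let $h$ be recorded and let $v^\top Q_hv=1$. The points with $h_i\ge\delta$ lie in the range of $Q_h$, and the others have total weight at most $\delta$. Applying (\ref{eq:opt}) to the unit vector $Q_h^{1/2}v$, we obtain
\begin{equation}\label{eq:anti}
h(\{x:|v\cdot x|\le\theta\})\le h(\mathcal S)+h(\mathcal T)+2\delta\le\alpha\beta+7\delta .
\end{equation}
Let $\Lambda=1/(\delta\theta^2)$. We claim that every $h'\in[0,1]^n$ satisfies
\begin{equation}\label{eq:overlap}
\langle h,h'\rangle>\alpha\beta'\quad\Longrightarrow\quad Q_h\preceq\Lambda\,Q_{h'} .
\end{equation}
This is trivial if $Q_h=0$. Otherwise take any $v$ with $v^\top Q_hv=1$. The indices with $|v\cdot x_i|\le\theta$ contribute at most $\alpha\beta+7\delta$ to $\langle h,h'\rangle$, and those with $h_i'<\delta$ contribute at most $\delta$. So more than $\delta n$ indices have both $h_i'\ge\delta$ and $|v\cdot x_i|>\theta$. Hence $v^\top Q_{h'}v\ge\delta\theta^2$, as claimed.

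\textbf{The event of success.}
Let $h^*$ be the indicator vector of the inliers. For the stated sample size, with probability at least $0.99$,
\begin{equation}\label{eq:good}
Q_{h^*}\preceq2\Sigma,\qquad h^*(\{p>1\})\le\alpha\,\Prob(p(X)>1)+\delta\quad\text{for all polynomials $p$ of degree at most }2m .
\end{equation}
The first statement is the standard bound for the sample second moments of $O(K^4d)$ or more sub-Gaussian vectors \cite{Vershynin}. The second is the VC theorem, as in Appendix \ref{app:cert}. We assume (\ref{eq:good}) from now on. Because it is uniform in $p$, it applies to sets that depend on the data.

\textbf{The inliers survive along one path.}
Suppose that $h^*\in\mathcal H$. By (\ref{eq:minnorm}), at least $(\alpha^2-\delta)n$ inliers have $h_i\ge\delta$. For any $v$, Assumption 2 and (\ref{eq:good}) show that at most $(\alpha\beta+\delta)n$ inliers have $|v\cdot x_i|<r\sqrt{v^\top\Sigma v}$. Thus $v^\top Q_hv\ge\delta r^2v^\top\Sigma v$, that is,
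\begin{equation}\label{eq:dom}
\Sigma\preceq B\,Q_h .
\end{equation}
By Assumption 1, the vector $Q_h^{\dagger/2}X/(K\sqrt B)$ then has $\psi_2$-norm at most one. So $\Prob(X\in\mathcal T)\le\delta$ by (\ref{eq:rare}), and $h^*(\mathcal T)\le2\delta$ by (\ref{eq:good}). A screening cut therefore keeps $h^*$.

If the node branches, there are two cases. If $r\sqrt{u^\top\Sigma u}\ge2\theta$, then $h^*(\mathcal S)\le\alpha\beta+\delta$, and the slab cut keeps $h^*$. Otherwise
\[
u^\top Q_{h^*}u\le2u^\top\Sigma u<8\theta^2/r^2=\delta/2,
\]
and the moment cut keeps $h^*$.

The tree is finite, so some $h$ is recorded at a node containing $h^*$. It satisfies $\langle h,h^*\rangle\ge\alpha^2>\alpha\beta'$. By (\ref{eq:overlap}), (\ref{eq:good}) and (\ref{eq:dom}),
\[
B^{-1}\Sigma\preceq Q_h\preceq2\Lambda\Sigma .
\]
By maximality, the final family contains some $h'$, possibly $h$ itself, with $\langle h,h'\rangle>\alpha\beta'$. Applying (\ref{eq:overlap}) in both directions gives
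\[
(B\Lambda)^{-1}\Sigma\preceq Q_{h'}\preceq2\Lambda^2\Sigma .
\]
Finally, $B\Lambda\le2\Lambda^2=512/(r\delta)^4$. \hfill$\square$

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
Suppose that a distribution $\mathcal M$ contains the inlier law as a mixture component of weight $\alpha'>\alpha$. A sample of size $n$ from $\mathcal M$ includes at least $\alpha n$ points from that component with probability $1-o(1)$. The adversary can therefore simulate such a sample up to total variation distance $o(1)$. It suffices to find one $\mathcal M$ with many incompatible components.

\textbf{Case 1: $\alpha<\beta$.}
Fix $\alpha'\in(\alpha,\beta)$. Let $\mathcal M$ be the law of $(b_1g_1,\dots,b_dg_d)$, where all variables are independent, $g_a\sim N(0,1)$, and $b_a\in\{0,1\}$ vanishes with probability $\alpha'$. Conditioning on $b_j=0$ gives a component of weight $\alpha'$, whose second-moment matrix has the $j$th axis as its kernel. Assumption 1 holds for it with $K=2/\sqrt{1-\alpha'}$.

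For Assumption 2, it suffices to consider unit vectors $u$ with $u_j=0$. Given $b$, the variable $u\cdot X$ is Gaussian with variance $V=\sum_au_a^2b_a\in[0,1]$, and $\E(1-V)=\alpha'$. Hence
\[
\Prob(|u\cdot X|<r)\le\Prob(V\le r)+\sqrt r\le\frac{\alpha'}{1-r}+\sqrt r\le\beta
\]
for small $r$. Since $u^\top\Sigma u\le1$, Assumption 2 follows.

The $d$ components have different kernels, so a matrix satisfies (\ref{eq:goal}) for at most one of them. On a sample from $\mathcal M$, the expected length of the list is thus at least $(\frac23-o(1))d$.

\textbf{Case 2: $\alpha<1/(2-\beta)$.}
Let $X_T\in\R$ equal $0$ with probability $\beta$ and $T$ otherwise. For every $T>0$, it satisfies the assumptions with $r=1$ and $K=2/\sqrt{1-\beta}$. Put $\alpha'=1/(2-\beta)$ and take $T>\Gamma$. Let $\mathcal M$ place masses $\alpha'\beta$, $\alpha'(1-\beta)$ and $\alpha'(1-\beta)$ at $0$, $1$ and $T$. It contains the laws of $X_1$ and $X_T$, each with weight $\alpha'$. Their second moments differ by the factor $T^2>\Gamma^2$, so no single number satisfies (\ref{eq:goal}) for both. The expected length of the list is at least $\frac43-o(1)$. \hfill$\square$

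\end{document}
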